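\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\Reg}{\mathcal E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\App}{\mathrm{App}}
\newcommand{\Sam}{\mathrm{Sam}}

\title{An Elementary Proof of the Generalization Bound\\ for JEPA-Based World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
World models built on Joint Embedding Predictive Architectures (JEPAs) choose actions by comparing predicted representations with the representation of a goal. The main theorem of \citet{cui2026} bounds their single- and multi-step planning regret in terms of an approximation error, a sample error and an additive constant. Its derivation combines matrix factorization, a regret decomposition, low-rank approximation and Rademacher estimates. We prove both bounds in a few lines from one fact: a joint probability is at most each of its marginals. The proof keeps the stated constants, needs fewer hypotheses, and works for every sample. It also shows that the bounds hold for every planner, so they do not measure the benefit of pretraining. Two-state examples show that deleting the additive constant makes them false. For a reweighted planner, we give a second short argument that removes the constant and, under deterministic dynamics, the dependence on the horizon.
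\end{abstract}

\section{Introduction}

A Joint Embedding Predictive Architecture (JEPA) \citep{lecun2022} learns an encoder together with a predictor of future encodings. When the predictor also takes an action as input, the pair can serve as a simulator for planning, as in V-JEPA~2 \citep{assran2025} and LeWorldModel \citep{maes2026}. A basic theoretical question is how well the resulting plans perform in the true environment.

\citet{cui2026} address this question with a finite-sample bound on planning regret. This is their main result, stated as Theorem~4.5 for one step and Theorem~4.6 for several steps. (Throughout, decimal theorem numbers refer to their paper.) They obtain it from five preliminary theorems, whose proofs use a matrix factorization identity, a four-term regret decomposition, a telescoping sum over trajectories, the Eckart--Young--Mirsky theorem, and uniform convergence with repeated applications of Talagrand's contraction lemma. We know of no other proof.

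In this paper, we replace that chain by the inequality
\[
\Prob(x,y\mid a)^2\le \Prob(x)\,\Prob(y\mid a),
\]
where $x$ is the current state and $y$ is the state after action $a$. It bounds the one-step regret from above and the additive constant of the theorem from below. Together with the fact that probabilities sum to one, this is the entire proof.

The paper contains three contributions.
\begin{itemize}
\item We prove Theorems~4.5 and~4.6 as stated, using no auxiliary result (Theorem~\ref{thm:main}). The bounds hold surely, for all planners, and without boundedness or determinism assumptions.
\item We show that the additive constant, on which our proof relies, cannot be deleted from either statement (Section~\ref{sec:examples}). One example also contradicts the intermediate Theorem~4.1 as printed, so our proof closes a gap in the original derivation.
\item As a supplement, we give short proofs of bounds without the constant for a modified planner (Theorems~\ref{thm:transfer} and~\ref{thm:sample}). The proof of Theorem~\ref{thm:main} does not use them.
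\end{itemize}

\section{Related Works}

\textbf{Planning guarantees for JEPA-based world models.}
The framework and the main bounds are due to \citet{cui2026}. \citet{you2026} bound the suboptimality of a latent planner by twice the largest gap between predicted and true cost. They also show that training error does not control rollouts that leave the data support. We use the same standard comparison in Theorem~\ref{thm:transfer}, and our second example is a small instance of that obstruction. \citet{kang2026} show, for a Gaussian-regularized objective, that accurate latent prediction can coexist with positive regret.

\textbf{Spectral methods for representation learning.}
\citet{haochen2021} identified the spectral contrastive loss with a matrix factorization error by completing a square, and analyzed it through Rademacher complexity. Theorem~\ref{thm:sample} follows their approach. \citet{ren2023} model a transition kernel as an inner product of features times a base measure, and plan with that kernel. Our reweighted planner uses their idea. \citet{saunshi2022} showed that analyses of contrastive learning which ignore inductive biases can give vacuous bounds. Theorem~\ref{thm:main} has a similar consequence for a different reason.

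\section{Mathematical Formulations}

This section recalls the setting of \citet{cui2026}.

\subsection{Pretraining}

\textbf{Co-occurrence matrix.}
Let $\X$ be the set of observations and $\A$ the set of actions. Cui et al.\ place observations in $\mathbb R^d$, but work with probability masses, sums and matrices indexed by $\X$. Accordingly, $\X$ is discrete. In Theorem~\ref{thm:main}, $\X$ may be countable and $\A$ arbitrary, with maxima read as suprema. In the other results both sets are finite.

An observation $x$ has probability $w(x)>0$, and action $a$ moves it to $y$ with probability $\Prob(y|x,a)$. Put
\[
w(x,y,a):=w(x)\Prob(y|x,a),\qquad
w(y|a):=\sum_x w(x,y,a),\qquad
\bar M(a)_{xy}:=\frac{w(x,y,a)}{\sqrt{w(x)w(y|a)}}.
\]
The original definition presupposes $w(y|a)>0$. We also allow $w(y|a)=0$, in which case $\bar M(a)_{xy}:=0$. The singular values of $\bar M(a)$ are $\sigma_1(a)\ge\sigma_2(a)\ge\cdots$. The dynamics are \emph{deterministic} if every $\Prob(y|x,a)$ is $0$ or $1$.

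\textbf{Spectral risk.}
An encoder $f:\X\to\mathbb R^k$ and a predictor $g:\mathbb R^k\times\A\to\mathbb R^k$ define, for each action $a$, the \emph{score} $s(x,y):=g(f(x),a)^\top f(y)$. The spectral JEPA risk is
\begin{equation}\label{eq:risk}
\Risk(f,g,a):=\sum_{x,y}\Big(\bar M(a)_{xy}-\sqrt{w(x)w(y|a)}\,s(x,y)\Big)^2 .
\end{equation}
The pair $(f,g)$ is \emph{normalized} if all $f(x)$ and $g(f(x),a)$ are unit vectors.

\subsection{Action Planning}

A \emph{planner} $\pi$ with horizon $T$ assigns a sequence $\mathbf a=(a_0,\dots,a_{T-1})$ to each start $x_0$ and goal $x_g$. The \emph{latent planner} of $(f,g)$ minimizes $\|\hat z_T-f(x_g)\|^2$, where $\hat z_0=f(x_0)$ and $\hat z_{t+1}=g(\hat z_t,a_t)$. Ties are broken by any fixed ordering of the sequences.

\subsection{Evaluation}

Let $V(\mathbf a):=\Prob(x_T=x_g\mid x_0,\mathbf a)$ be the true probability of ending at the goal. For an arbitrary distribution of $(x_0,x_g)$, the expected regret is
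\begin{equation}\label{eq:regret}
\Reg(\pi):=\E_{x_0,x_g}\Big[\max_{\mathbf a}V(\mathbf a)-V\big(\pi(x_0,x_g)\big)\Big].
\end{equation}

\subsection{Finite-Sample Optima}

Fix nonempty classes $\F$ and $\G$ of encoders and predictors, and a sample size $n=2m$. For each action $a$, the data form $m$ independent triples $Z_i=(z_i,z_i^+,z_i')$. Here $(z_i,z_i^+)$ has law $w(\cdot,\cdot,a)$, and $z_i'$ is drawn independently from $w(\cdot|a)$. The pair $(\hat f,\hat g)\in\F\times\G$ minimizes
\[
\hat L(s):=\frac1m\sum_{i=1}^m\ell_s(Z_i),\qquad
\ell_s(z,z^+,z'):=s(z,z')^2-2s(z,z^+).
\]
As in the original paper, empirical and population minima are taken to be attained. We write $\hat a$ for the resulting latent planner. With independent uniform signs $\xi_i$, the two complexities are
\[
\Rad_n(\G\circ\F):=\max_{Z_1,\dots,Z_n}\E_\xi\sup_{f,g}\frac1n\sum_{i=1}^n\xi_i\ell_s(Z_i),
\qquad
\Rad_n(\F):=\max_{j,\,z_1,\dots,z_n}\E_\xi\sup_f\frac1n\sum_{i=1}^n\xi_if_j(z_i).
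\]
The first depends on $a$. Both are nonnegative, since $\E\sup\ge\sup\E=0$.

\section{Generalization Error Bounds}

We state the main theorem first and the supplementary bounds afterwards. Complete proofs are in Appendix~\ref{app}.

\subsection{Finite-Sample Error Bounds for Action Planning}

For $\kappa>0$ and $\delta\in(0,1)$, the constants of Theorems~4.5 and~4.6 are $c_1:=16k^2\kappa^2+16k^2\kappa$, $c_2:=8k\kappa^2+2k^2\kappa^4$, and
\begin{gather*}
c_0:=\E_{x_0,x_g}\sqrt{\max_a\frac{w(x_g|a)}{w(x_0)}},\qquad
c_3:=\max_{a,x_0,x_g}\sqrt{\frac{w(x_g|a)}{w(x_0)}},\\
c:=2-\E_{x_0,x_g}\max_a\frac{w(x_0,x_g,a)^2}{w(x_0)w(x_g|a)}.
\end{gather*}
The approximation and sample errors are the nonnegative numbers
\[
\App:=\max_a\sum_{i>k}\sigma_i^2(a),\qquad
\Sam:=c_1\big[\Rad_n(\G\circ\F)+\Rad_n(\F)\big]+c_2\bigg(\sqrt{\frac{\log(2/\delta)}{n}}+\delta\bigg).
\]
Theorem~4.5 prints the product of the two complexities in place of their sum. We use only $\Sam\ge0$, so both readings are covered.

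\begin{theorem}[Finite-Sample Error Bounds for Single- and Multi-Step Planning]\label{thm:main}
Every planner $\pi$ satisfies
\begin{align}
\Reg(\pi)&\le c_0\le 2c_0\sqrt{\App+\Sam+c} &&\text{if }T=1,\label{eq:one}\\
\Reg(\pi)&\le 1\le 2c_3T\sqrt{\App+\Sam+c} &&\text{if }T>1.\label{eq:many}
\end{align}
In particular, these inequalities hold for $\pi=\hat a$ on every training sample.
\end{theorem}

Theorems~4.5 and~4.6 assert the outer inequalities for $\hat a$ with probability at least $1-\delta$. They assume embeddings with coordinates bounded by $\kappa$, complexities of the same order across actions, and deterministic dynamics when $T>1$. Theorem~\ref{thm:main} therefore contains both.

The proof is short because $c\ge1$ always holds. Each right-hand side is thus at least twice the regret of the worst planner, whatever the values of $k$ and $n$. In particular, the trade-off between $\App$ and $\Sam$ in these bounds places no restriction on the regret of a trained model.

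\subsection{Evaluation Error for a Reweighted Planner}

A bound that vanishes with the risk requires a further hypothesis or a different planner, as Section~\ref{sec:examples} shows. Suppose that each action $a$ has a pair $(f_a,g_a)$ with score $s_a$. The pairs may all coincide. Put
\[
Q_a(x,y):=w(y|a)\,s_a(x,y),\qquad \varepsilon:=\max_a\Risk(f_a,g_a,a).
\]
For $T=1$, the \emph{reweighted planner} $\pi_Q$ maximizes $Q_a(x_0,x_g)$ over $a$. For $T>1$, it predicts successors by fixing $\psi_a(x)\in\arg\max_yQ_a(x,y)$. It returns a sequence of $T$ actions that takes $x_0$ to $x_g$ under these maps, or an arbitrary sequence if there is none.

\begin{theorem}[Reweighted Planning]\label{thm:transfer}
If $T=1$, then $\Reg(\pi_Q)\le2c_0\sqrt\varepsilon$. If $T>1$ and the dynamics are deterministic, then $\Reg(\pi_Q)\le2c_3\sqrt\varepsilon$, and $\Reg(\pi_Q)=0$ whenever $2c_3\sqrt\varepsilon<1$.
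\end{theorem}

For a single normalized pair, $\|g(f(x_0),a)-f(x_g)\|^2=2-2s_a(x_0,x_g)$. If also $w(y|a)$ does not depend on $a$, the one-step latent planner maximizes $Q_a(x_0,x_g)$, and the first bound applies to it. This is Theorem~4.1 with its hypothesis on the marginals imposed at every goal rather than on average.

The multi-step Theorem~4.2 asserts $\Reg\le2Tc_3\sqrt\varepsilon$ for the latent planner. For normalized pairs and positive marginals, this also holds for every planner.

\begin{proposition}[Multi-Step Planning with Normalized Embeddings]\label{prop:norm}
Let the dynamics be deterministic with all $w(y|a)>0$, and let $(f,g)$ be normalized. Then $\Reg(\pi)\le2c_3\sqrt{\Risk(f,g,a)}$ for every horizon, every planner $\pi$ and every action $a$.
\end{proposition}

\subsection{Finite-Sample Error Bounds without the Additive Constant}

\begin{theorem}[Finite-Sample Error Bound for Reweighted Planning]\label{thm:sample}
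Suppose that $\|f(x)\|_\infty\le\kappa$ and $\|g(f(x),a)\|_\infty\le\kappa$ for all $f\in\F$, $g\in\G$, $x$ and $a$. Let $(f_a,g_a)$ be an empirical minimizer for action $a$. With probability at least $1-\delta$,
\[
\varepsilon\le\varepsilon_n:=\max_a\Big[\min_{f\in\F,\,g\in\G}\Risk(f,g,a)+2\Rad_{n/2}(\G\circ\F)\Big]+c_2\sqrt{\frac{\log(|\A|/\delta)}{n}}.
\]
On this event, $\Reg(\pi_Q)\le2c_0\sqrt{\varepsilon_n}$ for $T=1$, and $\Reg(\pi_Q)\le2c_3\sqrt{\varepsilon_n}$ for all $T>1$ if the dynamics are deterministic.
\end{theorem}

If the classes realize the rank-$k$ truncated singular value decomposition of $\bar M(a)$, as the proof of Theorem~4.3 implicitly assumes, the minimum may be replaced by $\sum_{i>k}\sigma_i^2(a)$. This gives an approximation--sample error bound with no additive constant and no factor $T$.

The result has two limitations. The planner must know the marginals $w(y|a)$ and, for $T>1$, search over $\X$. Also, under deterministic dynamics the nonzero columns of $\bar M(a)$ are orthonormal, so the multi-step bound is informative only when $k$ is at least their number.

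\section{Validation Examples}\label{sec:examples}

Since the proof of Theorem~\ref{thm:main} relies on $c$, one may ask whether Theorems~4.5 and~4.6 remain true without it. Two examples show that they do not. In both, $\X=\A=\{-1,1\}$, $w$ is uniform, and $(x_0,x_g)$ is uniform on $\X^2$.

\subsection{Single-Step Planning}

\paragraph{Setup.}
Let $\Prob(y|x,a)$ be $3/4$ if $y=a$ and $1/4$ otherwise. Take $k=\kappa=1$, and let $\F$ and $\G$ consist of all maps with values in $\{-1,1\}$, so that every pair is normalized.

\paragraph{Results.}
Here $w(y|a)=\Prob(y|x,a)$, so $\bar M(a)_{xy}=\sqrt{w(x)w(y|a)}$ has rank one. Thus $\App=0$, $c_0=\sqrt{3/2}$ and $c_2=10$. The pair $f\equiv g\equiv1$ has zero risk for both actions. It also attains the least possible loss, $-1$, on every triple.

With probability tending to one, the sample for each action contains all four pairs $(z,z^+)$. Every empirical minimizer then has $s\equiv1$, and hence a constant encoder. The planned action does not depend on the goal, so $\Reg(\hat a)=3/4-1/2=1/4$. There are finitely many encoders and scores, so both complexities tend to zero. Without $c$, the right-hand side of (\ref{eq:one}) would tend to $\sqrt{60\delta}$, which is below $1/4$ for $\delta=10^{-4}$.

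This example also contradicts Theorem~4.1. That theorem claims $\Reg\le2c_0\max_a\sqrt{\Risk(f,g,a)}$ for the latent planner whenever $\E_{x_g}w(x_g|a)$ does not depend on $a$, and here this mean is always $1/2$. Its proof averages a difference of two marginals to zero, although the two actions involved may depend on $x_g$. The failure is not caused by ties. For small $\theta>0$, take $k=2$, $f\equiv g(\cdot,1)\equiv(1,0)$ and $g(\cdot,-1)\equiv(\cos\theta,\sin\theta)$. The unique planned action is $1$ and the regret is $1/4$, while the largest risk is $(1-\cos\theta)^2$.

\subsection{Multi-Step Planning}

\paragraph{Setup.}
Let action $a$ send $x$ to $ax$, and take $T=k=\kappa=2$. Write $e_1,e_{-1}$ for the standard basis of $\mathbb R^2$. Let the classes contain only the pair
\[
f(x)=e_x,\qquad g(e_x,a)=2e_{ax},\qquad g(2e_x,a)=e_{-ax},
\]
with $g=0$ elsewhere. All hypotheses of Theorem~4.6 hold.

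\paragraph{Results.}
We have $w(y|a)=1/2$ and $\bar M(a)_{xy}=\mathbf 1[y=ax]=s(x,y)/2$. The risk, $\App$ and both complexities are therefore zero. The latent rollout ends at $e_{-a_0a_1x_0}$, while the true state is $a_0a_1x_0$. The planner always ends at $-x_g$ although $x_g$ is reachable, so $\Reg(\hat a)=1$. Without $c$, the right-hand side of (\ref{eq:many}) would be below $1$ for small $\delta$ and large $n$. The example also shows that normalization cannot be dropped from Proposition~\ref{prop:norm}.

\section{Conclusion}

The finite-sample planning bounds of \citet{cui2026} follow from comparing a joint probability with its marginals. The same comparison shows that they hold for any planner, and their additive constant cannot simply be removed. Bounds that do vanish with the pretraining risk have short proofs as well, once the scores are reweighted into an estimate of the transition kernel.

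\appendix
\section{Appendix}\label{app}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A joint probability is at most each of its marginals, so
\begin{equation}\label{eq:key}
w(x,y,a)^2\le w(x)\,w(y|a).
\end{equation}
Hence $c\ge1$. Since $\App,\Sam\ge0$, we get $\sqrt{\App+\Sam+c}\ge1$.

For $T=1$, drop the subtracted term in (\ref{eq:regret}) and apply (\ref{eq:key}):
\[
\Reg(\pi)\le\E_{x_0,x_g}\max_a\frac{w(x_0,x_g,a)}{w(x_0)}
\le\E_{x_0,x_g}\max_a\sqrt{\frac{w(x_g|a)}{w(x_0)}}=c_0 .
\]
This proves (\ref{eq:one}).

For $T>1$, we have $\Reg(\pi)\le1$ because $V$ is a probability. For any $a$, both $w(\cdot|a)$ and $w(\cdot)$ sum to one, so $w(x|a)\ge w(x)$ for some $x$. Thus $c_3\ge1$, which proves (\ref{eq:many}).
\end{proof}

\subsection{Proofs of the Supplementary Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Each summand of (\ref{eq:risk}) is at most $\varepsilon$, so
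\begin{equation}\label{eq:entry}
\big|\Prob(y|x,a)-Q_a(x,y)\big|
=\sqrt{\frac{w(y|a)}{w(x)}}\,\Big|\bar M(a)_{xy}-\sqrt{w(x)w(y|a)}\,s_a(x,y)\Big|
\le\sqrt{\frac{w(y|a)}{w(x)}}\sqrt\varepsilon .
\end{equation}

Let $T=1$. Fix $x_0,x_g$, and put $b:=\pi_Q(x_0,x_g)$ and $\eta:=\sqrt{\varepsilon\max_aw(x_g|a)/w(x_0)}$. For every action $a$,
\[
V(a)\le Q_a(x_0,x_g)+\eta\le Q_b(x_0,x_g)+\eta\le V(b)+2\eta .
\]
Maximizing over $a$ and averaging gives $\Reg(\pi_Q)\le2c_0\sqrt\varepsilon$.

Now let $T>1$ and let the dynamics be deterministic. If $2c_3\sqrt\varepsilon\ge1$, the claim follows from $\Reg\le1$. Otherwise, (\ref{eq:entry}) gives $Q_a(x,y)>1/2$ at the true successor $y$ of $x$, and $Q_a(x,y)<1/2$ at every other $y$. Each $\psi_a$ is then the true transition map, so the regret is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
If $|\X|=1$, the regret is zero. Otherwise choose $x$ with $w(x)\le1/2$, and let $y$ be its successor under $a$. The marginals are positive, so the transition map is onto the finite set $\X$, and is thus a bijection. Therefore $w(x,y,a)=w(y|a)=w(x)$. Since $s\le1$, the $(x,y)$ summand of (\ref{eq:risk}) is $(1-w(x)s(x,y))^2\ge1/4$. Hence $2c_3\sqrt{\Risk(f,g,a)}\ge c_3\ge1\ge\Reg(\pi)$.
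\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We use two standard facts about i.i.d.\ variables $Z_1,\dots,Z_m$.
\begin{itemize}
\item \emph{Symmetrization} \citep[Section~3.1]{mohri2018}. For a uniformly bounded class of functions $h$,
\[
\E\sup_h\Big[\E h(Z_1)-\frac1m\sum_ih(Z_i)\Big]\le2\,\E\sup_h\frac1m\sum_i\xi_ih(Z_i).
\]
\item \emph{Bounded differences} \citep{mcdiarmid1989}. If changing one argument changes $\Phi(Z_1,\dots,Z_m)$ by at most $\beta$, then $\Prob(\Phi>\E\Phi+t)\le\exp(-2t^2/(m\beta^2))$ for all $t>0$.
\end{itemize}

Fix $a$ and put $L(s):=\E\ell_s(Z_1)$. Expanding (\ref{eq:risk}) gives $\Risk(f,g,a)=L(s)+\|\bar M(a)\|_F^2$. Let $s^*$ minimize $L$ over the scores of $\F\times\G$, and set
\[
\Phi:=\sup_s\big[L(s)-\hat L(s)\big]-\big[L(s^*)-\hat L(s^*)\big].
\]
Since $\hat L(s_a)\le\hat L(s^*)$, we have
\[
\Risk(f_a,g_a,a)-\min_{f,g}\Risk(f,g,a)=L(s_a)-L(s^*)\le\Phi .
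\]
The last bracket in $\Phi$ has mean zero, so symmetrization gives $\E\Phi\le2\Rad_m(\G\circ\F)$.

As $|s|\le k\kappa^2$, all losses lie in an interval of length $k^2\kappa^4+4k\kappa^2=c_2/2$. We may therefore take $\beta=c_2/m$. With $n=2m$ and $t=c_2\sqrt{\log(|\A|/\delta)/n}$, we obtain $\Phi\le2\Rad_{n/2}(\G\circ\F)+t$ outside an event of probability at most $\delta/|\A|$. A union bound over $a$ gives $\varepsilon\le\varepsilon_n$, and Theorem~\ref{thm:transfer} gives the regret bounds.
\end{proof}

\end{document}
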